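\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithmic,algorithm,enumitem}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Scap}{S_{\mathrm{cap}}}
\newcommand{\Ssim}{S_{\mathrm{sim}}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{What the cap costs:\\ passes and memory for projection onto the capped simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the memory needed to solve
\begin{equation*}
\min_{\x\in\mathbb{R}^D}\quad \tfrac12\norm{\x-\y}^2\qquad\text{s.t.}\quad \x^\top\1=s,\quad \0\le\x\le\1
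\end{equation*}
in $p$ sequential passes over $\y$. For entries with $\log_2 D$ bits on each side of the binary point, the answer is $D^{1/p}$ in general and $D^{2/(p(p+3))}$ for the probability simplex. With polylogarithmic memory the cap therefore squares the number of passes, from $\Theta(\sqrt{\log D/\log\log D})$ to $\Theta(\log D/\log\log D)$. Our bounds cover every accuracy, range and precision. The lower bounds hold for all randomized algorithms, and a deterministic algorithm attains them.
\end{abstract}

\section{The Problem}

We study the Euclidean projection $\x^*$ of $\y\in\mathbb{R}^D$ onto the capped simplex $\{\x:\ \x^\top\1=s,\ \0\le\x\le\1\}$, where $0<s\le D$. The case $s=1$ is the probability simplex, for which the cap is redundant. Write
\begin{equation*}
\phi(z)=\min\{1,\max\{0,z\}\},\qquad x_i(\tau)=\phi(y_i-\tau),\qquad F(\tau)=\sum_{i=1}^D x_i(\tau).
\end{equation*}
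The function $F$ is continuous and nonincreasing. By the KKT conditions, $\x^*=\x(\tau)$ whenever $F(\tau)=s$ (see \citealp{WangLu15}, whose multiplier is $\gamma=-\tau$). All coordinates of $\x(\tau)$ move in the same direction as $\tau$ varies, so
\begin{equation*}
\norm{\x(\tau)-\x^*}_1=|F(\tau)-s|.
\end{equation*}
Call $\tau$ an \emph{$\varepsilon$-threshold} if this error is at most $\varepsilon s$. A $0$-threshold describes the exact projection.

Our task is to find an $\varepsilon$-threshold when $\y$ is too long to store. Fix integers $R,L\ge4$. The $y_i$ lie in $[0,R]$, and both they and $s$ are multiples of $2^{-L}$. A \emph{$p$-pass algorithm with memory $M\ge 1$} knows all the parameters, including $s$, and its position in the input. It reads $y_1,\dots,y_D$ in order $p$ times, keeps $M$ bits between coordinates, and outputs $\tau$ from its final state. A randomized algorithm has free access to random bits and must succeed with probability $2/3$ on every input.

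\begin{rmk}
\citet{WangLu15} solve the problem in $O(D^2)$ time and attribute the gap to the $O(D\log D)$ simplex algorithm to the cap. For running time the cap turns out to be free, since the algorithm of \citet{Brucker84} solves both problems in optimal time $O(D)$. That algorithm stores the data. Root-finding methods, such as bisection or the Newton method of \citet{Ang21}, store a few numbers but read $\y$ once per iteration. We ask for the best possible trade-off between these two resources, and show that in this trade-off the cap has a quadratic cost.
\end{rmk}

\begin{rmk}
Two extreme cases are close to known results. If $s$ is an integer and the $y_i$ are distinct integers, the projection selects the $s$ largest coordinates. Selection in $p$ passes takes memory about $D^{1/p}$ \citep{MunroPaterson80,GuhaMcGregor07,CCM08}, so the exponent $1/p$ in our lower bound for very large $R$ is not new. For one pass, \citet{Andoni20} show that estimating a one-dimensional average of hinge functions to accuracy $\varepsilon$ takes space about $\varepsilon^{-1/2}$, which is our simplex exponent at $p=1$. For the related problem of low-dimensional linear programming, the known multi-pass bounds have exponents of order $1/p$ \citep{ChanChen07,AKZ19,CGW25}. To our knowledge, the exponents of order $1/p^2$ and the transition between the two regimes are new, both as upper and as lower bounds.
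\end{rmk}

\section{The result}

For $S\ge1$ let
\begin{equation}\label{e:delta}
\delta_j=\min\{1,R/S^j\},\qquad P_j=\delta_1\delta_2\cdots\delta_j .
\end{equation}
Given $0\le\varepsilon\le1$, let $\Scap$ be the largest $S\ge 1$ such that
\begin{equation}\label{e:three}
S^p\le D,\qquad P_p\ge 2^{-L},\qquad S^{-p}P_p\ge\varepsilon .
\end{equation}
Also let
\begin{equation*}
\Ssim=\min\Big\{D^{1/p},\ \max\{\varepsilon,2^{-L}\}^{-\frac{2}{p(p+3)}}\Big\},\qquad
H=L+\lceil\log_2(R+1)\rceil+\lceil\log_2D\rceil+2 .
\end{equation*}

\begin{thm}\label{t:main}
The following hold for all $D,R,L,p,\varepsilon$, with absolute implied constants.
\begin{enumerate}[label=(\roman*)]
\item There is an integer $s$ for which every randomized $p$-pass algorithm that finds an $\varepsilon$-threshold needs memory $\Omega(\Scap/p^3)$. For every $s$, a deterministic $p$-pass algorithm finds one with memory $O(H^4\Scap)$.
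\item For $s=1$, both bounds hold with $\Ssim$ in place of $\Scap$.
\end{enumerate}
\end{thm}

For $p\ge\log_2D$ both $\Scap$ and $\Ssim$ are at most $2$. The upper and lower bounds therefore always agree up to a polynomial in the word length $H$.

Here is the intuition behind \eqref{e:three}. With about $S$ counters, a pass can divide by $S$ both the length of the interval under study and the number of coordinates in it. After $j$ passes a fraction $S^{-j}$ of the coordinates is undecided, while a fraction of about $1/R$ lies strictly between the bounds and determines the slope of $F$. The slope is thus known to relative error $\delta_j$, and linear interpolation gains a further factor $\delta_j$. These gains multiply, but they start only when $S^j>R$. Without the cap they start at once.

\section{The proof of the lower bound}

We encode a pointer-jumping game in the vector $\y$. Reductions of this kind are standard for selection \citep{GuhaMcGregor07,CCM08}. The additional ingredient is to encode a pointer by spreading coordinates about their mean, which changes $F$ on a short interval and leaves it unchanged nearby.

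\subsection{The game}

Take the complete $B$-ary tree with levels $0,\dots,k$. Label each non-leaf with one of its children and each leaf with a sign, uniformly and independently. Following the labels from the root leads to a leaf $z$. Player $j$ sees the labels of level $j$. In each of $k$ rounds, the players write on a blackboard in the order $k,k-1,\dots,0$. Their messages have fixed lengths, totalling at most $C$ bits per round. A referee then sees the blackboard and the identity of $z$, and guesses the sign of $z$.

The next lemma is the usual round elimination argument \citep{MNSW98,SenVenkatesh08,CCM08}. We prove the version we need.

\begin{lemma}\label{l:game}
The referee succeeds with probability at most $\frac12+k\sqrt{C/(2B)}$.
\end{lemma}

\begin{proof}
By fixing the random bits we may assume the protocol is deterministic. The case $k=0$ is clear. For $k\ge1$, let $\Pi$ be the first-round messages of players $k,\dots,1$, and let $X_i$ be the labels in the subtree of the $i$-th child of the root. The root label is independent of $(\Pi,X_1,\dots,X_B)$. The $X_i$ are independent, so $\sum_iI(\Pi;X_i)\le C$. Let $d(i,\pi)$ be the total variation distance between the law of $X_i$ given $\Pi=\pi$ and the uniform law. By the inequalities of Pinsker and Jensen, the mean of $d(i,\Pi)$ for uniform $i$ is at most $\sqrt{C/(2B)}$.

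Fix the root label $i$ and the value $\pi$. They determine the whole first round, and everyone can simulate player $0$ thereafter. The event $\Pi=\pi$ is an intersection of conditions on single levels, so the levels remain independent given this event. Now play the game of depth $k-1$ as follows. The players regard their input as $X_i$. Each privately samples the rest of his level from its law given $\Pi=\pi$ and his own labels (arbitrarily if this event is impossible). They then run rounds $2,\dots,k$.

If their input had the law of $X_i$ given $\Pi=\pi$, this would reproduce the original game conditioned on $(i,\pi)$. By induction, the conditional success probability is therefore at most $\frac12+(k-1)\sqrt{C/(2B)}+d(i,\pi)$. Averaging over $(i,\pi)$ completes the proof.
\end{proof}

\subsection{The layout}

Let $S=\Scap$ for part (i) of the theorem and $S=\Ssim$ for part (ii). We may assume $S\ge1024$. Let $Q$ be the power of two with $S/512<Q\le S/256$, put $B=Q/2$, and take the tree of depth $p$.

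A node of level $j$ \emph{owns} $2n_j$ coordinates, where $n_j=Q^{p-j}$. Its proper descendants together own fewer than $2n_j$. The whole tree thus owns fewer than $4Q^p\le D$ coordinates. With one exception described below, the other coordinates are $0$, and they contribute nothing to $F(\tau)$ for $\tau\ge0$.

Nodes of level less than $h$ are \emph{wide} and the others are \emph{narrow}, where $h$ is chosen as follows.
\begin{itemize}
\item In part (i), let $K$ be the largest power of two with $K\le\min\{R/4,Q^p/2\}$. Write $K=\kappa Q^{h-1}$, where $1\le h\le p$ and $\kappa$ is a power of two with $1\le\kappa\le B$. Put $\Lambda=2Q^p/K$ and $\rho_h=K/(8Q^h)=\kappa/(16B)$.
\item In part (ii), put $h=0$, $\Lambda=4Q^p$ and $\rho_0=1/(16Q^p)$.
\end{itemize}
In both parts define
\begin{equation}\label{e:rho}
\rho_{j+1}=\frac{n_j\rho_j}{8B\Lambda},\qquad h\le j<p .
\end{equation}
All $\rho_j$ are powers of two, and $8B\rho_{j+1}\le\rho_j$ because $n_j\le\Lambda$ for $j\ge h$.

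Every node $v$ has an \emph{anchor} $a_v$, a \emph{zone} $Z_v$ that always contains its coordinates, and a \emph{default} position for these coordinates.

\paragraph{Narrow nodes.} A narrow node of level $j$ has zone $[a_v-3\rho_j,a_v+3\rho_j]$. Its coordinates form $n_j$ pairs $a_v\pm r$, each with its own radius $r\in[\rho_j,3\rho_j]$. The default radius is $2\rho_j$. Its children have anchors $a_v+8i\rho_{j+1}$ for $0\le i<B$. Their zones are disjoint and lie in $[a_v-\rho_j,a_v+\rho_j]$.

\paragraph{Wide nodes.} A wide node of level $j$ has zone $[a_v,a_v+\ell_j]$, where $\ell_j=4\kappa Q^{h-1-j}$. By default all its coordinates equal $a_v$. If $j<h-1$, its children have anchors $a_v+1+i(\ell_{j+1}+1)$ for $0\le i<B$, so their zones are at distance at least $1$ from each other. If $j=h-1$, its children have anchors
\begin{equation*}
a_v+2k+1+(8i+3)\rho_h,\qquad 0\le k<\kappa,\quad 0\le i<B/\kappa .
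\end{equation*}
The children with the same $k$, together with their descendants, form a \emph{cluster}. Its zones lie in the \emph{cluster interval} $[a_v+2k+1,\ a_v+2k+\frac32]$, and it owns fewer than $4n_hB/\kappa=\Lambda$ coordinates. For every wide node, the zones of the children are at distance at least $1$ from both ends of its zone.

\paragraph{The root and the sum.} In part (i) the root has anchor $0$, so all zones lie in $[0,4K]\subseteq[0,R]$. Let $s$ be the value of $F(0)$ when every node is in default position. It is the number of coordinates owned by non-root nodes, so it is an integer with $1\le s<2Q^p$.

In part (ii) the root has anchor $3\rho_0$. The whole tree is one cluster, with interval $[0,6\rho_0]$ and fewer than $\Lambda$ coordinates. In default position it contributes some $f\le 4Q^p\cdot3\rho_0<1$ to $F(3\rho_0)$. We fix one \emph{extra} coordinate at $3\rho_0+1-f$, so that $F(3\rho_0)=1=s$.

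\subsection{Encoding the labels}

We now choose a position for the coordinates of each node and each of its labels. Let $\y^v$ be the vector in which every proper ancestor of $v$ takes the position for the label leading to $v$, and all other nodes are in default position. Let $F^v$ be its function. Working down from the root, we maintain
\begin{equation}\label{e:inv}
F^v(a_v)=s .
\end{equation}
This holds at the root. Suppose it holds at a node $v$ of level $j<p$, and let $v'$ be a child. Since $a_{v'}\ge a_v$,
\begin{equation*}
\Delta=F^v(a_v)-F^v(a_{v'})\ge0 .
\end{equation*}
The position of $v$ for the label $v'$ must raise the value at $a_{v'}$ by exactly $\Delta$.

\begin{enumerate}[label=(\alph*)]
\item Suppose $v$ is wide. We move $\lfloor\Delta\rfloor$ of its coordinates to the right end of $Z_v$. If $\Delta$ is not an integer, we move one more, called \emph{fractional}, to $a_{v'}+\Delta-\lfloor\Delta\rfloor$. This adds $\Delta$ at $a_{v'}$, provided $v$ owns enough coordinates.

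To check this, assume inductively that no proper ancestor of $v$ has a fractional coordinate in $\y^v$. Then every coordinate owned outside the subtree of $v$ is at distance at least $1$ from $Z_v$. Hence only proper descendants of $v$ contribute to $\Delta$, and $\Delta<2n_j$. If $v'$ is wide, every coordinate of $\y^v$ contributes $0$ or $1$ at $a_{v'}$. So $\Delta$ is then an integer, which continues the induction.

\item Suppose $v$ is narrow. On its cluster interval, the only nonconstant terms of $F^v$ come from the cluster and from at most one fractional or extra coordinate. So $F^v$ is $\Lambda$-Lipschitz there, and \eqref{e:rho} gives $\Delta\le 8B\rho_{j+1}\Lambda=n_j\rho_j$. A pair of $v$ with radius $r$ contributes $a_v+r-a_{v'}$ at $a_{v'}$. We increase the $n_j$ radii by amounts in $[0,\rho_j]$ that add up to $\Delta$.
\end{enumerate}
In both cases \eqref{e:inv} holds at $v'$. Finally, a leaf gives its single pair the radius $3\rho_p$ for the sign $+$ and $\rho_p$ for the sign $-$.

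All anchors and default coordinates are multiples of $\rho_p$, as are $s$ and the extra coordinate. By induction every $\Delta$ is a multiple of $\rho_p$, and the increases in (b) can be chosen to be so. Thus all coordinates are multiples of $\rho_p$.

\begin{lemma}\label{l:encode}
Let every node take the position for its own label, and let $z$ be the leaf reached from the root. Then $F(a_z)=s\pm\rho_p$, with the sign of $z$.
\end{lemma}

\begin{proof}
By \eqref{e:inv} at $z$, it suffices to show that a node $u$ off the path to $z$ contributes the same amount at $a_z$ in every position. Such a node lies in the subtree of a sibling $u'$ of a node on the path. If $u'$ is wide or is not in the cluster of $z$, then $Z_{u'}$ is at distance at least $1$ from $a_z$, so $\phi(\cdot-a_z)$ is constant on $Z_{u'}$. Otherwise $Z_{u'}$ and $a_z$ lie in an interval of length at most $\frac12$, and $a_z\notin Z_{u'}$. Then $\phi(\cdot-a_z)$ is affine on $Z_{u'}$, and the coordinates of the narrow node $u$ have the same sum in every position.
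\end{proof}

\subsection{The reduction}

We first check that
\begin{equation}\label{e:gap}
\rho_p\ge2^{-L}\qquad\text{and}\qquad\rho_p>\varepsilon s .
\end{equation}
In part (i), $\rho_p=\prod_{j=h}^pK/(8Q^j)$, and \eqref{e:three} gives $\varepsilon s<2(Q/S)^pP_p\le P_p/128$. If $K>R/8$, each factor $K/(8Q^j)$ is at least $R/S^j\ge\delta_j$, so $\rho_p\ge P_p\ge2^{-L}$. Otherwise $K=Q^p/2$, so $h=p$ and $\rho_p=1/16$. Either way \eqref{e:gap} holds. In part (ii),
\begin{equation*}
\rho_p=16^{-(p+1)}Q^{-p(p+3)/2}>S^{-p(p+3)/2}\ge\max\{\varepsilon,2^{-L}\} .
\end{equation*}

So $\y$ is a legal input. By Lemma~\ref{l:encode} and the monotonicity of $F$, every $\varepsilon$-threshold lies above $a_z$ if the sign of $z$ is $+$, and below $a_z$ if it is $-$.

List the coordinates level by level in the order $p,p-1,\dots,0$, and append the fixed coordinates to level $0$. Player $j$ can build block $j$ from his own labels. The players simulate a $p$-pass algorithm by writing its state after each block, which takes $C=(p+1)M$ bits per round. The referee compares the output with $a_z$. Lemma~\ref{l:game} now gives $p\sqrt{(p+1)M/(2B)}\ge\frac16$, that is,
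\begin{equation*}
M\ge\frac{B}{18p^2(p+1)}=\Omega(S/p^3).
\end{equation*}
This proves both lower bounds. \qed

\section{The algorithm}

Let $\tau^*=\max\{\tau:F(\tau)\ge s\}\in[-1,R)$ and $A(\tau)=\#\{i:\tau\le y_i\le\tau+1\}$. We have $A(\tau^*)\ge1$, since otherwise $F$ would be constant near $\tau^*$. We run one copy of Algorithm~\ref{alg} for each power of two $\sigma\in[1,D]$, all during the same passes. The guess $\sigma$ is \emph{correct} if $\sigma\le A(\tau^*)<2\sigma$.

\paragraph{Parameters.} Fix an integer $S\ge2$ and take $\delta_j,P_j$ from \eqref{e:delta}. For part (ii) of the theorem we use the \emph{simplex version}, in which $s=1$ and $\delta_j=S^{-j}$ instead. Pass $j$ is \emph{coarse} if $\delta_j=1$ and \emph{fine} otherwise. Put $e_0=s$, $m_0=D$ and
\begin{align*}
e_j&=sS^{-j}, & m_j&=DS^{-j} &&\text{in a coarse pass,}\\
e_j&=P_j\min\{sS^{-j},\sigma\delta_j\}, & m_j&=\min\{DS^{-j},\sigma\delta_j\} &&\text{in a fine pass.}
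\end{align*}
These will bound the errors in estimating $F$ and $A$. The \emph{capacity} of an interval of width $w$ in pass $j$ is
\begin{equation*}
c_j(w)=\frac1{8H}\min\{m_j,\ e_j/\bar w\},\qquad\text{where }\bar w=\min\{1,w\}.
\end{equation*}
In \emph{exact mode} the capacities of pass $p$ are replaced by $0$.

\paragraph{The tree.} Each pass builds an adaptive binary tree, in the manner of \citet{HSST06} and \citet{Andoni20}. The root is $[-W,W)$, where $W$ is the least power of two above $R$. Nodes are half-open intervals obtained by halving, down to the minimal width $2^{-L}$, so there are at most $H$ widths. A node $u$ records the number $n_u$ and the sum of the coordinates stored in it, and hence their mean $\mu_u$. A leaf is \emph{open} or \emph{closed}.

To \emph{insert} $y$, go to the leaf $u$ containing it. While $u$ is open, has width $w>2^{-L}$, and satisfies $n_u+1>c_j(w)$, give it two empty open children and move to the child containing $y$. A node split in this way keeps its own contents. Store $y$ in the leaf finally reached. To \emph{close} an internal node, add the contents of its descendants to it, delete the descendants, and mark it as a closed leaf.

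A point $\tau$ is \emph{visible} if no closed leaf contains $\tau$ or $\tau+1$. Summing over nonempty nodes, the tree gives the estimates
\begin{equation*}
\hat F(\tau)=\sum_un_u\,\phi(\mu_u-\tau),\qquad \hat A(\tau)=\sum_{u:\ \tau\le\mu_u\le\tau+1}n_u .
\end{equation*}

\paragraph{Pivots.} We maintain an interval $J$ containing $\tau^*$. A \emph{pivot} at $\pi$ adds up $\phi(y-\pi)$ over the next $D$ coordinates read, continuing into the following pass if necessary. It then holds $F(\pi)$. At that moment we intersect $J$ with $[\pi,\infty)$ if $F(\pi)\ge s$, and with $(-\infty,\pi)$ otherwise. Whenever a node with midpoint $\pi$ is split, we start pivots at $\pi$ and $\pi-1$. They are cancelled if the node is closed or deleted. Starting pivots in the middle of a pass is what lets every pass make full progress.

\paragraph{Candidates.} During pass $j$, a point $\tau\in J$ is a \emph{candidate} if both of the following hold.
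\begin{enumerate}[label=(C\arabic*)]
\item In the current tree, $\tau$ is visible and $\hat F(\tau)\le s+e_j/4$. If pass $j$ is fine, also $\hat A(\tau)\le9\sigma/4$.
\item If $j>1$, then in the final tree of pass $j-1$, $\tau$ is visible and $|\hat F(\tau)-s|\le e_{j-1}/4$. If pass $j-1$ is fine, also $\hat A(\tau)\ge3\sigma/4$ in that tree.
\end{enumerate}
A candidate $\tau$ is a \emph{witness} of a node $u$ if $\tau\in u$ or $\tau+1\in u$.

\begin{algorithm}[h!]
\caption{One copy of the $p$-pass projection. Here $C_0$ is a sufficiently large absolute constant.}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE The stream $\y$, the sum $s$, an integer $S\ge2$ and a guess $\sigma$.
\STATE Set $J=[-1,R)$.
\FOR{$j=1,\dots,p$}
\STATE Keep only the tree of pass $j-1$ and its pivots. Start a new tree with one empty open leaf.
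\STATE If pass $j$ is coarse, start a pivot at every multiple of $\lfloor R/S^j\rfloor$ in $J$.
\FOR{$t=1,\dots,D$}
\STATE Give $y_t$ to all running pivots, and update $J$ using those that finish.
\STATE Insert $y_t$ into the current tree.
\STATE While some internal node of the current tree has no witness, close it.
\STATE Abort this copy if the current tree has more than $C_0H^2S$ nodes.
\ENDFOR
\ENDFOR
\ENSURE A visible $\tau$ with $|\hat F(\tau)-s|\le e_p/4$ (with $\hat F(\tau)=s$ in exact mode), if one exists.
\end{algorithmic}
\end{algorithm}

We return the output of any copy that produces one.

\section{The proof of the upper bound}

Let $F_t$ and $A_t$ be defined like $F$ and $A$, using only $y_1,\dots,y_t$. By induction, $J$ has length at most $R/S^j$ after a coarse pass $j$, and line 4 starts at most $4S+1$ pivots.

\begin{lemma}\label{l:est}
For any guess, after $t$ insertions in pass $j$, every visible $\tau$ satisfies
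\begin{equation*}
|\hat F(\tau)-F_t(\tau)|\le e_j/4,\qquad|\hat A(\tau)-A_t(\tau)|\le m_j/4 .
\end{equation*}
Both errors vanish if the capacities are $0$.
\end{lemma}

\begin{proof}
If a node contains neither $\tau$ nor $\tau+1$, then $\phi(\cdot-\tau)$ is affine on it and the indicator of $[\tau,\tau+1]$ is constant on it, so it causes no error. A node of minimal width stores equal coordinates and causes no error either. At most $2H$ nodes remain, and none is closed. Each stores at most $c_j(w)$ coordinates, so it causes errors of at most $c_j(w)\bar w\le e_j/(8H)$ and $c_j(w)\le m_j/(8H)$.
\end{proof}

Consequently any output of any copy satisfies
\begin{equation}\label{e:out}
|F(\tau)-s|\le e_p/2\le sS^{-p}P_p,\qquad\text{and $F(\tau)=s$ in exact mode.}
\end{equation}

From now on consider the copy with the correct guess. By Lemma~\ref{l:est}, $\tau^*$ passes all the numerical tests as long as it is visible. So no node containing $\tau^*$ or $\tau^*+1$ is ever closed, and $\tau^*$ is always a candidate. This copy therefore produces an output unless it aborts.

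Lemma~\ref{l:est} also shows that any candidates $\alpha\le\beta$ after step $t$ of pass $j$ satisfy
\begin{subequations}
\begin{align}
&F_t(\alpha)\le2s, && A_t(\alpha)\le3\sigma\quad\text{if pass $j$ is fine,}\label{e:c1}\\
&F(\alpha)-F(\beta)\le e_{j-1}\quad\text{if $j>1$,} && A(\alpha)\ge\sigma/2\quad\text{if $j>1$ and pass $j-1$ is fine.}\label{e:c2}
\end{align}
\end{subequations}
Every coordinate contributes a nonnegative amount to $F(\alpha)-F(\beta)$. Hence for all $j\ge1$,
\begin{equation}\label{e:var}
F_t(\alpha)-F_t(\beta)\le2e_{j-1}.
\end{equation}

The interval $J$ may contain many coordinates at the start of a pass. The next lemma shows that it shrinks in time to contain few of those already read.

\begin{lemma}\label{l:pipe}
After step $t$ of pass $j$, either $J$ has length at most $2^{-L}$, or each of $J$ and $J+1$ contains at most $m_{j-1}$ of the coordinates $y_1,\dots,y_t$.
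\end{lemma}

\begin{proof}
This is trivial for $j=1$. For $j>1$, let $\lambda$ be the leaf that contained $\tau^*$ after step $t$ of pass $j-1$. Its proper ancestors contain $\tau^*$, so their pivots were never cancelled. These pivots started at least $D$ steps ago and have finished. Hence $J\subseteq\lambda$. If $\lambda$ has minimal width we are done. Otherwise, each of $y_1,\dots,y_t$ that lies in $\lambda$ was stored at that time in $\lambda$ or in one of its ancestors. None of these nodes was closed, so they stored at most $H\cdot m_{j-1}/(8H)$ coordinates in total. The same argument applies to $J+1$, using $\tau^*+1$ and the pivots at $\pi-1$.
\end{proof}

\begin{lemma}\label{l:size}
With the capacities $c_j$, after each step there are $O(HS)$ internal nodes of each width.
\end{lemma}

\begin{proof}
Fix $j$, $t$ and a width $w>2^{-L}$, and put $c=c_j(w)$. By the splitting rule, each internal node of width $w$ contains, as an interval, more than $c$ of $y_1,\dots,y_t$. Each also has a witness.

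First consider the nodes that contain a witness $\tau$ itself. List them from left to right as $u_0,\dots,u_{k+1}$, with witnesses $\tau_i\in u_i$. We may assume $k\ge3$. Put $\alpha=\tau_0$ and $\beta=\tau_{k+1}$, and call $u_1,\dots,u_k$ the \emph{inner} nodes. They lie in $[\alpha,\beta]\subseteq J$, so Lemma~\ref{l:pipe} gives
\begin{equation}\label{e:mass}
kc\le m_{j-1}.
\end{equation}
A coordinate $y$ in an inner node $u_i$ contributes
\begin{equation}\label{e:g}
\min\{1,y-\alpha\}\ge\min\{1,(i-1)w\}
\end{equation}
to the left side of \eqref{e:var}. We bound $k$ according to the pass and to the term that attains the minimum in $c$.

\begin{enumerate}[label=(\roman*)]
\item \emph{$8Hc=m_j$ and $m_{j-1}\le Sm_j$.} Then \eqref{e:mass} gives $k\le8HS$. The condition $m_{j-1}\le Sm_j$ can fail only in the first fine pass, and only when $m_j=\sigma\delta_j$.

\item \emph{Pass $j$ is coarse and $8Hc=e_j/\bar w$.} By \eqref{e:var} and \eqref{e:g}, $(k-1)c\bar w\le2e_{j-1}=2Se_j$. So $k\le16HS+1$.

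\item \emph{Pass $j$ is the first fine pass, and case (i) does not apply.} Here $P_j=\delta_j$, $S\delta_j\ge1$ and $e_{j-1}=sS^{-(j-1)}$.

Call an interval $[n,n+1)$ with integer $n$ a \emph{cell}. We claim that the coordinates read so far that lie in inner nodes occupy $N\le4S\delta_j$ cells. In the general version this holds because $J$ has length at most $2R/S^{j-1}=2S\delta_j$. In the simplex version, $F_t(\alpha)\le2$ shows that at most two of these coordinates are at least $\alpha+1$. The others lie in $[\alpha,\alpha+1)$, so $N\le4=4S\delta_1$.

If $w>1$, then $k\le N\le4S$. So let $w\le1$, and let $k_1,\dots,k_N$ be the numbers of inner nodes in the occupied cells. Within a cell, all these nodes but the leftmost lie in $[\tau,\tau+1]$, where $\tau$ is the witness of the leftmost. By \eqref{e:c1},
\begin{equation*}
(k_i-1)c\le3\sigma,\qquad\text{and clearly}\qquad k_i\le1/w .
\end{equation*}
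There are three possibilities for $c$.
\begin{itemize}
\item If $8Hc=\sigma\delta_j$, then $k_i-1\le24H/\delta_j$.
\item If $8Hc=\sigma\delta_j^2/w$, multiplying the two inequalities gives $(k_i-1)^2\le24H/\delta_j^2$.
\item If $8Hc=\delta_je_{j-1}/(Sw)$, then \eqref{e:var} and \eqref{e:g} give $cw\sum_ik_i(k_i-1)/2\le2e_{j-1}$. Hence $\sum_i(k_i-1)^2\le32HS/\delta_j$, and by Cauchy--Schwarz $k-N\le\sqrt{32HSN/\delta_j}$.
\end{itemize}
Since $N\le4S\delta_j$, each possibility gives $k=O(HS)$.

\item \emph{Pass $j-1$ is fine and $8Hc=e_j/\bar w$.} Here $e_{j-1}=Se_j/\delta_j$ and $m_{j-1}\le S\sigma\delta_j$. Every coordinate in $[\tau_i,\tau_i+1]$ contributes at least $\bar w$ to $F(\tau_i-\bar w)-F(\tau_i+\bar w)$. By \eqref{e:c2}, this difference is at least $\sigma\bar w/2$. For $2\le i\le k-1$ the intervals $[\tau_i-\bar w,\tau_i+\bar w]$ lie in $[\alpha,\beta]$, and those whose indices differ by at least $3$ are disjoint. Using \eqref{e:c2} again,
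\begin{equation}\label{e:slope}
k-2\le\frac{6e_{j-1}}{\sigma\bar w}=\frac{6Se_j}{\sigma\delta_j\bar w}.
\end{equation}
On the other hand, \eqref{e:mass} gives $k\le8HS\sigma\delta_j\bar w/e_j$. The product of the two bounds is $k(k-2)\le48HS^2$.
\end{enumerate}

The nodes that contain $\tau+1$ for a witness $\tau$ are counted in the same way, with left and right exchanged. Their inner nodes lie in $[\alpha+1,\beta+1]\subseteq J+1$, where $\alpha$ and $\beta$ are the smallest and largest witness. The contribution in \eqref{e:g} becomes $\min\{1,\beta+1-y\}$. In case (iii) we use the rightmost node of each cell, and in the simplex version $F_t(\alpha)\le2$ gives $N\le2$.
\end{proof}

We now choose the parameters. For part (i) of the theorem take $S=\lfloor\Scap\rfloor+1$, so that one of the conditions \eqref{e:three} fails.
\begin{itemize}
\item If $S^{-p}P_p<\varepsilon$, use the ordinary mode. By Lemma~\ref{l:size} the correct copy does not abort, and by \eqref{e:out} the output is an $\varepsilon$-threshold.
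\item If $S^p>D$, use exact mode. The capacities $c_p(w)$ are below $1$, so replacing them by $0$ does not change the tree, and Lemma~\ref{l:size} still applies.
\item If $P_p<2^{-L}$, use exact mode. Pass $p$ is then fine, and we must recount its inner nodes. If it is the first fine pass, $J$ has length at most $2SP_p<2Sw$, so $k\le2S$. Otherwise we use \eqref{e:slope}, whose proof did not involve the capacities of pass $p$. With $e_p\le P_p\sigma\delta_p$ it gives $k-2\le6SP_p/\bar w\le6S$.
\end{itemize}
For part (ii) take the simplex version with $S=\lfloor\Ssim\rfloor+1$. Then $e_p\le S^{-p}P_p=S^{-p(p+3)/2}$. If the last quantity is below $\varepsilon$, use the ordinary mode. Otherwise it is below $2^{-L}$ or $S^p>D$. All capacities of pass $p$ are then below $1$, and we use exact mode.

Finally, there are $O(H)$ copies. Each keeps $O(H^2S)$ nodes and pivots, of $O(H)$ bits each. The memory is $O(H^4S)$, and Theorem~\ref{t:main} is proved. \qed

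\begin{rmk}
The algorithm needs no hidden workspace. The estimate $\hat F$ is piecewise linear and $\hat A$ is piecewise constant, with breakpoints $\mu_u$ and $\mu_u-1$. One sweep over these points and the node endpoints finds the candidates as a union of intervals. Closing a node without a witness does not change this set. Each coordinate is therefore processed in time and space $S\cdot\mathrm{poly}(p,H)$.
\end{rmk}

\begin{rmk}
The theorem gives the best worst-case convergence rate of iterative methods with small memory. On the probability simplex, $S=2$ yields error $2^{-p(p+3)/2}$ after $p$ passes with $O(H^4)$ bits, whereas bisection halves its error bound in each pass. Conversely, there is an absolute constant $C$ such that $M$ bits cannot guarantee error $\varepsilon=(Cp^3M)^{-p(p+3)/2}$, provided $D\ge(Cp^3M)^p$ and $2^{-L}\le\varepsilon$. This applies to Newton's method with any safeguard, and to every other method that reads $\y$ in passes.
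\end{rmk}

\section{Comparison}

Table~\ref{tab} specializes Theorem~\ref{t:main} to exact projection, with $D$ a power of two and $L=\log_2D$. Its entries are proved exponents. We have not optimized the constants or the logarithmic factors, and we make no claim about practical running times.

\begin{table}[h]
\centering
\caption{Exact projection in $p$ passes takes memory $D^{\theta}$ up to factors polylogarithmic in $D$. The table gives $\theta$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Problem & $p=1$ & $2$ & $3$ & $4$ & $5$ & general $p$\\ \hline
Capped simplex, $R=D$ & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/p$\\ \hline
Capped simplex, $R=4$ & $1$ & $1/3$ & $1/6$ & $1/10$ & $1/15$ & $2/(p(p+1))$\\ \hline
Probability simplex, $R=D$ & $1/2$ & $1/5$ & $1/9$ & $1/14$ & $1/20$ & $2/(p(p+3))$\\ \hline
\end{tabular}
\end{table}

The first and last rows concern the same input vectors. The memory exponent reached in $p$ passes on the probability simplex is reached only after $p(p+3)/2$ passes on the capped simplex. If the memory is $(\log D)^C$ for a sufficiently large constant $C$, the optimal numbers of passes are
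\begin{equation*}
\Theta\left(\sqrt{\frac{\log D}{\log\log D}}\right)\quad\text{for the probability simplex,}\qquad
\Theta\left(\frac{\log D}{\log\log D}\right)\quad\text{for the capped simplex.}
\end{equation*}
The middle row shows where the difference comes from: when the range of $\y$ is a constant multiple of the cap, the smaller number of passes suffices for every $s$.

\begin{thebibliography}{13}

\bibitem[Andoni et~al.(2020)]{Andoni20}
A.~Andoni, C.~Burns, Y.~Li, S.~Mahabadi, and D.~P. Woodruff.
\newblock Streaming complexity of {SVM}s.
\newblock arXiv:2007.03633, 2020.

\bibitem[Ang et~al.(2021)]{Ang21}
A.~Ang, J.~Ma, N.~Liu, K.~Huang, and Y.~Wang.
\newblock Fast projection onto the capped simplex with applications to sparse regression in bioinformatics.
\newblock arXiv:2110.08471, 2021.

\bibitem[Assadi et~al.(2019)]{AKZ19}
S.~Assadi, N.~Karpov, and Q.~Zhang.
\newblock Distributed and streaming linear programming in low dimensions.
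\newblock arXiv:1903.05617, 2019.

\bibitem[Brucker(1984)]{Brucker84}
P.~Brucker.
\newblock An $O(n)$ algorithm for quadratic knapsack problems.
\newblock \emph{Operations Research Letters}, 3(3):163--166, 1984.

\bibitem[\c{C}ekirge et~al.(2025)]{CGW25}
N.~E. \c{C}ekirge, W.~Gay, and D.~P. Woodruff.
\newblock Multipass linear sketches for geometric {LP}-type problems.
\newblock arXiv:2507.11484, 2025.

\bibitem[Chakrabarti et~al.(2008)]{CCM08}
A.~Chakrabarti, G.~Cormode, and A.~McGregor.
\newblock Robust lower bounds for communication and stream computation.
\newblock In \emph{Proc. STOC}, 2008.

\bibitem[Chan and Chen(2007)]{ChanChen07}
T.~M. Chan and E.~Y. Chen.
\newblock Multi-pass geometric algorithms.
\newblock \emph{Discrete \& Computational Geometry}, 37(1):79--102, 2007.

\bibitem[Guha and McGregor(2007)]{GuhaMcGregor07}
S.~Guha and A.~McGregor.
\newblock Lower bounds for quantile estimation in random-order and multi-pass streaming.
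\newblock In \emph{Proc. ICALP}, 2007.

\bibitem[Hershberger et~al.(2006)]{HSST06}
J.~Hershberger, N.~Shrivastava, S.~Suri, and C.~D. T\'oth.
\newblock Adaptive spatial partitioning for multidimensional data streams.
\newblock \emph{Algorithmica}, 46(1):97--117, 2006.

\bibitem[Miltersen et~al.(1998)]{MNSW98}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
\newblock On data structures and asymmetric communication complexity.
\newblock \emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem[Munro and Paterson(1980)]{MunroPaterson80}
J.~I. Munro and M.~S. Paterson.
\newblock Selection and sorting with limited storage.
\newblock \emph{Theoretical Computer Science}, 12(3):315--323, 1980.

\bibitem[Sen and Venkatesh(2008)]{SenVenkatesh08}
P.~Sen and S.~Venkatesh.
\newblock Lower bounds for predecessor searching in the cell probe model.
\newblock \emph{Journal of Computer and System Sciences}, 74(3):364--385, 2008.

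\bibitem[Wang and Lu(2015)]{WangLu15}
W.~Wang and C.~Lu.
\newblock Projection onto the capped simplex.
\newblock arXiv:1503.01002, 2015.

\end{thebibliography}

\end{document}
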